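\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\def\Diag{\textup{Diag}}
\def\one{\mathbf 1}

\title[A weighted entropy based interior-point algorithm]
{A Weighted Entropy Based Interior-Point Algorithm for Linear Optimization with
$O\bigl(\sqrt{m\ln(2n/m)}\,\ln(n/\epsilon)\bigr)$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karimi, Luo and Tun\c{c}el proved that a predictor-corrector algorithm with
entropy based search directions solves linear optimization problems in $n$
nonnegative variables in $O(\sqrt n\ln(1/\epsilon))$ iterations. We measure
entropy relative to leverage scores and obtain a deterministic interior-point
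algorithm that takes $O(\sqrt{\bar m\ln(2n/\bar m)}\,\ln(n/\epsilon))$
iterations, where $m$ is the number of equations and $\bar m=\min\{m,n-m\}$.
Each iteration uses one matrix factorization and one vector of leverage scores,
and the count includes all the work of computing weights. The factor in front of
the accuracy term is smaller, by a factor of order at least $\sqrt{\ln n}$, than
the one given by the best known analysis of the Lee--Sidford barrier.
\end{abstract}

\maketitle

\section{Introduction}

The worst-case analysis of an interior-point method usually comes down to one
number: how many iterations it takes to halve the duality gap. This paper is
about the dependence of that number on the two dimensions of a linear
programming (LP) problem. We work with the pair
\[
\begin{array}{lllll}
\textup{(P)}&\text{minimize}&c^\top x&\text{subject to}&Ax=b,\quad x\ge0,\\
\textup{(D)}&\text{maximize}&b^\top y&\text{subject to}&A^\top y+s=c,\quad s\ge0,
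\end{array}
\]
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. We call any vector
of the form $c-A^\top y$ a \emph{dual slack}, and write $\mathcal F_+$ for the set
of feasible pairs $(x,s)$ with $x>0$ and $s>0$. The usual wide neighborhood of the
central path is
\[
\mathcal N_\infty^-(\beta):=\left\{(x,s)\in\mathcal F_+:\
x_js_j\ge(1-\beta)\,x^\top s/n\ \text{ for all }j\right\}.
\]

Linearizing the centering equations in the form $\ln(x_js_j)=\ln\mu$ gives a
Newton system with right-hand side $-x_js_j\ln(x_js_j/\mu)$. This is the entropy
based direction studied by Tun\c{c}el and Todd \cite{TT}. Karimi, Luo and
Tun\c{c}el \cite[Theorem 3.1]{KLT} used such a direction in the
Mizuno--Todd--Ye scheme \cite{MTY}. Starting in a narrow neighborhood, which is
contained in $\mathcal N_\infty^-(1/2)$, they obtained the classical bound
$O(\sqrt n\ln(1/\epsilon))$ of Renegar \cite{Ren}.

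When $m$ is much smaller than $n$, the factor $\sqrt n$ can be improved by
treating the variables unequally. Volumetric barriers reduce it to $(mn)^{1/4}$
\cite{VA,Ans}. The universal barrier \cite{NN} gives $\sqrt m$, but each of its
evaluations is a volume computation. Lee and Sidford \cite{LS} came within
logarithmic factors of $\sqrt m$ using only linear algebra. Their randomized
algorithm has the factor $\sqrt m\ln^{13}n$, counted in linear system solves, and
their Lewis weight barrier has parameter $O(m\ln^5n)$. Song and Zhang \cite{SZ}
recently lowered this parameter to $O(m\ln^2n)$. The resulting factor
$\sqrt m\ln n$ is the best of this kind that we know. It counts Newton steps only,
and the weights must be recomputed between these steps.

We obtain the factor
\begin{equation}\label{factor}
\sqrt{\bar m\ln(2n/\bar m)},\qquad \bar m:=\min\{m,n-m\},
\end{equation}
with the computation of weights included. It never exceeds $\sqrt n$, and it is
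$o(\sqrt n)$ whenever $\bar m=o(n)$. It is smaller than $\sqrt m\ln n$ by a factor
of order at least $\sqrt{\ln n}$.

A count of iterations is only meaningful if an iteration is limited in what it
can do. Ours factors one matrix of the form $ADA^\top$, with $D$ diagonal, and
computes the corresponding leverage scores. It then performs at most two solves,
$O(1)$ matrix-vector products and $O(n)$ scalar operations, among which we allow
$\exp$, $\ln$ and square roots. Arithmetic is exact. For dense data this costs
$O(m^2n)$ operations, as does an iteration in \cite{KLT}. We do not claim a
better total running time. For instance, the method of Jiang, Kyng and Z\"ocklein
\cite{JKZ} runs in matrix multiplication time. It has only $O(\ln(n/\epsilon))$
outer iterations, but each of them solves a nonlinear system by a long sequence
of randomized coordinate steps.

Here is an informal account of \eqref{factor}. Let $L\approx\ln(n/m)$. A small
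weight in the Lee--Sidford barrier behaves like a power of its slack with exponent
of order $-L$, so keeping every weight accurate shortens the steps by a factor
$L$. We let small weights lag behind, and use a separate corrector when a
constraint with a small weight is about to be violated. Progress is measured by a
primal-dual potential $\Gamma$, which is allowed to be of order $L$. Each corrector
lowers $\Gamma$ by a constant. A relative change $\theta$ in $\mu$ raises it by
about $\theta\sqrt{m\Gamma}$, so we can afford $\theta\approx1/\sqrt{mL}$.

Several ingredients are borrowed. Leverage scores shifted by $m/n$, and Lewis
weights whose exponent is perturbed by the reciprocal of a logarithm, come from
\cite{LS,BLSS}. Our scaling step is a variant of the fixed-point iteration of
Cohen and Peng \cite{CP}. Gaining a constant in a log-determinant by giving weight
to a violated constraint is the mechanism of Vaidya \cite{Vai} and Khachiyan
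\cite{Kha}. Our update of the reference weights is a truncated entropic proximal
step (see \cite{CT}). Its analysis through an averaged dual solution is in the
spirit of estimate sequences \cite{Nes} and of the averaging argument for John
ellipsoids in \cite{CCLY}. Our contribution is an algorithm and a potential that
combine these tools with a constant amortized number of iterations per update of
$\mu$.

Section \ref{basic} defines the weights and the potential and derives their
properties. Section \ref{algo} presents the search directions and the algorithm.
Section \ref{analysis} proves the iteration bound, Theorem \ref{main}, and Section
\ref{concl} concludes. The initialization is in Appendix \ref{init} and the
longer proofs are in Appendix \ref{proofs}.

\section{Weighted entropy and basic properties}\label{basic}

Products, quotients, inequalities and scalar functions of vectors are understood
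componentwise, and $\one$ is the all ones vector. We write
$[a]_b:=\max\{-b,\min\{a,b\}\}$ and $\|z\|_\tau^2:=\sum_j\tau_jz_j^2$. All
constants in $O(\cdot)$ are absolute. Until Theorem \ref{main} we assume that the
columns $a_j$ of $A$ are nonzero; Appendix \ref{init} arranges this. Set
\[
\pi:=\frac mn,\quad \nu:=2m,\quad L:=\ln\Bigl(1+\frac nm\Bigr),\quad
\lambda:=\frac1{32L},\quad \kappa:=\frac1{16},\quad \delta:=\frac1{64},\quad
\alpha:=\frac{\delta}{400},
\]
\[
\vartheta:=\min\Bigl\{\frac12,\frac1{\sqrt{\lambda\nu}}\Bigr\},\qquad
\theta:=\frac{\lambda\vartheta}2 .
\]
Note that $\lambda\le1/16$, and that $1/\theta=O(\sqrt{mL})$ when $L\le m$.

For a scaling vector $d>0$, let $D:=\Diag(d)$, $M:=ADA^\top$ and
$\Pi:=D^{1/2}A^\top M^{-1}AD^{1/2}$. The diagonal $\sigma$ of the projection $\Pi$
is the vector of \emph{leverage scores}. Define
\[
\tau=\tau(d):=\sigma+\pi\one,\qquad f(d):=\ln\det M+\pi\sum_j\ln d_j .
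\]
Then $0<\sigma_j\le1$ and $\sum_j\tau_j=\nu$. The following facts are standard.

\begin{lemma}\label{lev}
As a function of $\ln d$, $f$ is convex with gradient $\tau$. The Jacobian $K$ of
$\ln\tau$ with respect to $\ln d$ satisfies, in operator norms,
\[
\|I-K\|_\infty\le1,\qquad\|K\|_\infty\le2,\qquad\|I-K\|_\tau\le1,\qquad\|K\|_\tau\le1 .
\]
\end{lemma}

\begin{proof}
Let $\Pi^{(2)}$ have entries $\Pi_{ij}^2$. It is positive semidefinite and its row
sums are $\sigma$. Differentiation gives the gradient $\tau$ and the Hessian
$\Diag(\sigma)-\Pi^{(2)}$, which is positive semidefinite by diagonal dominance.
Thus $I-K=\Diag(\tau)^{-1}(\pi I+\Pi^{(2)})$. This matrix is stochastic, and it is
self-adjoint for the inner product of $\|\cdot\|_\tau$ with spectrum in $[0,1]$.
\end{proof}

On the dual side, the role of the logarithmic barrier is taken by
\[
\Xi(t):=\frac12\inf_{d>0}\Bigl\{\sum_jd_jt_j^2-\nu-f(d)\Bigr\},\qquad t>0 .
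\]
The algorithm never evaluates this function.

\begin{lemma}\label{xi}
\textup{(a)} For $d>0$ and a vector $k\ge0$, the vector
$t=\sqrt{(\tau+\sigma k)/(d(1+k))}$ satisfies
\[
\Xi(t)\ge-\frac12f(d)-\frac\pi2\sum_j\ln(1+k_j),
\]
with equality if $k=0$.

\textup{(b)} $\Xi$ is finite, nondecreasing, and concave in $\ln t$. For scalars
$a>0$, $\Xi(at)=\Xi(t)+\nu\ln a$.
\end{lemma}

\begin{proof}
(a) We have $t^2=\sigma/d+\pi/(d(1+k))$. Let $\tilde d>0$ have matrix $\tilde M$.
Applying $\ln a\le a-1$ to the eigenvalues of $M^{-1}\tilde M$, and then to
scalars, gives
\[
\sum_j\frac{\tilde d_j\sigma_j}{d_j}-m\ge\ln\frac{\det\tilde M}{\det M},\qquad
\sum_j\frac{\pi\tilde d_j}{d_j(1+k_j)}-m\ge\pi\sum_j\ln\frac{\tilde d_j}{d_j(1+k_j)}.
\]
Add the two inequalities. If $k=0$, both are tight at $\tilde d=d$.

(b) Monotonicity is clear, and the last identity follows from
$f(ad)=f(d)+\nu\ln a$. With (a), these imply finiteness. Substituting $d=p/t^2$
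and taking the infimum over $p>0$ writes $\Xi$ as an infimum of concave functions
of $\ln t$, by Lemma \ref{lev}.
\end{proof}

We regularize a weight $p>0$ by a weak entropy term relative to $\pi$ and by a
truncated entropy term relative to a \emph{reference weight} $q>0$:
\begin{gather*}
P(p,q):=\kappa\int_q^p[\ln(v/q)]_1\,dv\ \ge0,\qquad
R(p,q):=\lambda\Bigl(p\ln\frac p\pi-p\Bigr)+P(p,q),\\
g(p,q):=\frac{\partial R}{\partial p}=\lambda\ln\frac p\pi+\kappa\Bigl[\ln\frac pq\Bigr]_1 .
\end{gather*}
Because of the truncation, for every $q>0$ we have
\begin{equation}\label{gb}
0\le p\,\frac{\partial g}{\partial p}\le\frac18\quad\text{a.e.},\qquad\qquad
|g(p,q)|\le\frac18\quad\text{for }\pi\le p\le2+\pi .
\end{equation}
Integration by parts gives
\begin{equation}\label{psi}
\Psi(p,q):=\lambda q+R(p,q)-p\,g(p,q)
=\lambda(q-p)-\kappa q\bigl(e^{[\ln(p/q)]_1}-1\bigr).
\end{equation}

A \emph{state} is a tuple $(x,d,q,\mu)$ of three positive vectors and a positive
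scalar, with $Ax=b$. Its \emph{residual} is
\[
r:=\ln x-\tfrac12\ln(d\tau)-g(\tau,q).
\]
The state is \emph{balanced} if $\|r\|_\infty\le\alpha$ and $\|r\|_\tau\le\alpha$.
A \emph{scaling step} replaces $d$ by $de^{r}$. Throughout, the superscript $+$
marks values after a step.

\begin{lemma}\label{scal}
A scaling step satisfies
\[
\|r^+\|_\infty\le\tfrac34\|r\|_\infty,\qquad
\|r^+\|_{\tau^+}\le\tfrac58\,e^{\|r\|_\infty}\|r\|_\tau .
\]
Hence, if $\|r\|_\infty\le1$, then $O(1+\ln(1+\|r\|_\tau))$ scaling steps produce
a balanced state. The two inequalities also hold if $q=\tau$ and the step resets
$q$ to $\tau^+$.
\end{lemma}

\begin{proof}
Consider the scalings $de^{vr}$ for $0\le v\le1$. The derivative of $\ln\tau(v)$
is $K(v)r$. By \eqref{gb}, the derivative of $g(\tau(v),q)$ is $Z(v)K(v)r$ almost
everywhere, where $Z(v)$ is diagonal with entries in $[0,1/8]$. The same is true
of $g(\tau(v),\tau(v))$. Therefore
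\[
r^+=\int_0^1\Bigl(\tfrac12\bigl(I-K(v)\bigr)-Z(v)K(v)\Bigr)r\,dv .
\]
By Lemma \ref{lev}, the matrix in the integrand has norm at most $3/4$ for
$\|\cdot\|_\infty$ and at most $5/8$ for $\|\cdot\|_{\tau(v)}$. Since
$\|K(v)r\|_\infty\le2\|r\|_\infty$, the norms $\|\cdot\|_{\tau(v)}$ and
$\|\cdot\|_{\tau(v')}$ agree within a factor $e^{|v-v'|\,\|r\|_\infty}$. This
proves both inequalities. In a run of steps starting from $\|r\|_\infty\le1$, the
product of the factors $e^{\|r\|_\infty}$ is at most $e^4$.
\end{proof}

We now define the potential. Besides the state, it depends on a positive dual slack
$\bar s$, which appears only in the analysis. Let
\[
G(x,d,p):=-\frac12f(d)+\sum_j\Bigl(\frac{p_j}2\ln\frac{d_jp_j}{x_j^2}-\frac{p_j}2
+R(p_j,q_j)\Bigr),\qquad
\bar t:=\frac{\bar s}\mu\Bigl(\frac q\pi\Bigr)^{\lambda},
\]
\begin{equation}\label{Gam}
\Gamma:=\frac{x^\top\bar s}\mu+G(x,d,\tau(d))-\Xi(\bar t)+\lambda\sum_jq_j-\frac\nu2 .
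\end{equation}
The function $G$ is convex in $p$, and its gradient in $p$ at $p=\tau$ is $-r$.
Substituting the definition of $r$ gives
\begin{equation}\label{Gam2}
\Gamma=\frac{x^\top\bar s}\mu-\nu-\frac12f(d)-\Xi(\bar t)
+\sum_j\bigl(\Psi(\tau_j,q_j)-\tau_jr_j\bigr).
\end{equation}
By Lemma \ref{xi}(b), replacing $\mu$ by $\mu/(1+a)$ changes $\Gamma$ into
\begin{equation}\label{Gmu}
\Gamma+a\,x^\top\bar s/\mu-\nu\ln(1+a).
\end{equation}

\begin{lemma}\label{pot}
\textup{(a)} $\Gamma\ge0$ for every state and every $\bar s>0$.

\textup{(b)} At a balanced state, replacing $d$ by any positive vector lowers
$\Gamma$ by at most $2\alpha^2$.

\textup{(c)} Replacing $\mu$ by $\mu/(1\pm\theta)$ gives
$\Gamma^+\le(1+\lambda/2)\Gamma+1$.
\end{lemma}

\begin{proof}
The convexity in Lemma \ref{lev} says that, for all $d,\tilde d>0$,
\begin{equation}\label{swap}
G(x,d,\tau(d))\ge G(x,\tilde d,\tau(d)).
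\end{equation}

(a) Put $w:=(q/\pi)^\lambda$ and $\tilde d:=\mu x/(\bar sw^2)$, so that
$x^2/(\tilde dw^2)=\tilde d\,\bar t^{\,2}=x\bar s/\mu$. The inequality
$p\ln(p/a)-p\ge-a$ gives first $R(p_j,q_j)+\lambda q_j\ge p_j\ln w_j$, and then
\[
G(x,\tilde d,p)+\lambda\sum_jq_j\ge-\frac12f(\tilde d)-\frac{x^\top\bar s}{2\mu}
\qquad\text{for all }p>0 .
\]
By definition, $-\Xi(\bar t)\ge\frac12\bigl(f(\tilde d)+\nu-x^\top\bar s/\mu\bigr)$.
Insert \eqref{swap} and these two bounds into \eqref{Gam}.

(b) Let $d'>0$ and $\tau':=\tau(d')$. Using \eqref{swap}, then the convexity of
$R$ in $p$, and then minimizing over $\tau'$, we get
\begin{align*}
G(x,d',\tau')-G(x,d,\tau)&\ge G(x,d,\tau')-G(x,d,\tau)\\
&\ge\sum_j\Bigl(-r_j(\tau_j'-\tau_j)
+\frac12\Bigl(\tau_j'\ln\frac{\tau_j'}{\tau_j}-\tau_j'+\tau_j\Bigr)\Bigr)\\
&\ge-\frac12\sum_j\tau_j\bigl(e^{2r_j}-1-2r_j\bigr)\ \ge\ -2\|r\|_\tau^2 .
\end{align*}

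(c) Let $E:=x^\top\bar s/\mu-\nu$. For $|a|\le1/2$, \eqref{Gmu} is at most
$\Gamma+aE+\nu a^2$, and it is nonnegative by (a). Taking $a=\pm\vartheta$ gives
$|E|\le\Gamma/\vartheta+\nu\vartheta$. Taking $a=\pm\theta$ and using
$\lambda\nu\vartheta^2\le1$, we obtain
$\Gamma^+\le\Gamma+\lambda\Gamma/2+1/2+\lambda/4$.
\end{proof}

\section{Search directions and the algorithm}\label{algo}

Fix a balanced state. Its \emph{dual estimate} is the dual slack $s$ determined by
\begin{equation}\label{est}
AD\Bigl(\frac s\mu-\frac\tau x\Bigr)=0,\qquad\text{and we set}\qquad
u:=\frac{xs}{\mu\tau}.
\end{equation}
The vector $s$ need not be positive. Both of our correctors choose a trial point
$x'>0$ and restore the equations $Ax=b$ by
\begin{equation}\label{proj}
x^+:=x'-xz,\qquad z:=\frac1x\,DA^\top M^{-1}A(x'-x).
\end{equation}
Each of \eqref{est} and \eqref{proj} takes one solve with $M$.

The first corrector raises the weights of the coordinates for which $s_j$ is too
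small. It moves along the following curves, parameterized by a scalar $k\ge0$:
\begin{gather*}
p_j(k):=\tau_j+\sigma_jk,\qquad t_j(k):=\sqrt{\frac{p_j(k)}{d_j(1+k)}},\qquad
g_j(k):=g(p_j(k),q_j),\\
x_j(k):=e^{r_j+g_j(k)}\,\frac{p_j(k)}{t_j(k)},\qquad
\phi_j(k):=\sigma_jk+\frac\pi2\ln(1+k).
\end{gather*}
Here $p_j(k)$ is the value $\tau_j$ would take if $d_j$ were multiplied by $1+k$
with $M$ held fixed. We have $x_j(0)=x_j$, and $\phi_j$ measures the size of the
move.

Let $\hat g_j(k)$ be $g_j(k)$ rounded down to an integer multiple of $\delta$. Let
$k_j$ be the smallest $k\ge0$ with $s_j\ge\mu t_j(k)e^{-\hat g_j(k)-2\delta}$, or
$\infty$ if there is none. This is well defined, since the right-hand side is
nonincreasing and right-continuous. Then
\begin{equation}\label{kj}
\begin{array}{ll}
s_j<\mu\,t_j(k)\,e^{-g_j(k)-\delta}&\text{for }0\le k<k_j,\\[2pt]
s_j\ge\mu\,t_j(k_j)\,e^{-g_j(k_j)-2\delta}&\text{if }k_j<\infty .
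\end{array}
\end{equation}
Put $\chi_j:=\min\{1,\phi_j(k_j)\}$, where $\phi_j(\infty)=\infty$. Only the range
$\sigma_jk\le1$ matters for $\chi_j$, and there $\hat g_j$ takes at most $17$
values, by \eqref{gb}. Moreover, $g$ is piecewise linear in $\ln p$, and $t_j(k)^2$
is affine in $1/(1+k)$. So $\chi_j$, and also $k_j$ when $\chi_j<1$, can be
computed with $O(1)$ scalar operations.

If $\sum_j\chi_j<1$, then every $k_j$ is finite and $s>0$. In that case we measure
proximity by the truncated, symmetrized entropy
\[
\Theta:=\sum_j\tau_j(u_j-1)[\ln u_j]_\delta .
\]
Since $|u_j-1|\ge\frac12|[\ln u_j]_\delta|$, we have
\begin{equation}\label{Th}
\|[\ln u]_\delta\|_\tau^2\le2\Theta .
\end{equation}
The second corrector uses the relative direction $-[\ln u]_\delta$. With
$\tau=\one$ and no truncation, this is the entropy based direction from the
introduction. We call a balanced state \emph{centered} if $\sum_j\chi_j<1$ and
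$\Theta<1$.

\begin{alg}\label{A}
The input is a cost vector $c$, a state, and a sign $\varsigma\in\{1,-1\}$. Each
iteration factors $M$, computes $\tau$ and $r$, and executes the first applicable
step below.
\begin{enumerate}
\item \textbf{Scaling step.} If the state is not balanced, set $d\leftarrow de^r$.

\item \textbf{Additive corrector.} If $\sum_i\chi_i\ge1$, let
\[
w_j:=\frac{\alpha\chi_j}{\sum_i\chi_i},\qquad
k_j':=\min\Bigl\{\frac{w_j}{2\sigma_j},\ e^{w_j/\pi}-1\Bigr\},\qquad
x_j':=x_j(k_j').
\]
Update $x$ by \eqref{proj}, and then set $d\leftarrow d(1+k')$.

\item \textbf{Entropy corrector.} If $\Theta\ge1$, let
$x':=x\bigl(1-\alpha[\ln u]_\delta/\sqrt\Theta\bigr)$ and update $x$ by
\eqref{proj}.

\item \textbf{Update step.} The state is centered; report $(x,s)$. Let
\[
p_j:=p_j(k_j),\qquad t_j:=t_j(k_j),\qquad
\zeta:=\max\{\ln(\mu t/s)-g(p,q),\,-2\delta\}.
\]
If $L\le m$, set $q\leftarrow q^{1-\lambda}\pi^\lambda e^{g(p,q)+\zeta}$ and
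$\mu\leftarrow\mu/(1+\varsigma\theta)$.\\
If $L>m$, set $q\leftarrow\tau$ and $\mu\leftarrow\mu/(1+\varsigma/2)$.
\end{enumerate}
\end{alg}

The sign $\varsigma=-1$ is used only for initialization. The case $L>m$ occurs only
when $n$ is exponential in $m$.

\section{Iteration complexity analysis}\label{analysis}

In the analysis, $\bar s$ changes only at update steps. It becomes
$(1-\lambda)\bar s+\lambda s$ if $L\le m$, and $s$ if $L>m$. Thus it remains a
positive dual slack. The next two lemmas describe the effect of steps (2)--(4) on
the potential.

\begin{lemma}\label{corr}
After either corrector, $x^+>0$, $Ax^+=b$, $\|r^+\|_\infty\le1$,
$\|r^+\|_{\tau^+}\le1$, and
\[
\Gamma^+\le\Gamma-\delta\alpha/4 .
\]
\end{lemma}

\begin{proof} The proof is given in Appendix \ref{proofs}. \end{proof}

\begin{lemma}\label{upd}
Let $W:=1$ if $L\le m$, and $W:=m$ otherwise. At a centered state,
$(x,s)\in\mathcal F_+$ and $x^\top s\le132\,m\mu$. After the update step,
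$\|r^+\|_\infty\le1$ and
\[
\Gamma^+\le\Gamma+O(W)-c_0\|r^+-r\|_\tau^2,
\]
where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof} The proof is given in Appendix \ref{proofs}. \end{proof}

\begin{proposition}\label{count}
Start Algorithm \ref{A} at a balanced state with potential $\Gamma_0$, and let
$\Lambda>0$. Within $O(\Gamma_0+(1+\Lambda)\sqrt{mL})$ iterations, it reaches a
centered state at which $\ln\mu$ has moved by at least $\Lambda$. At the first such
state, $\ln\mu$ has moved by at most $\Lambda+\ln2$, and
$\Gamma=O(\Gamma_0+(1+\Lambda)\sqrt{mL})$.
\end{proposition}

\begin{proof}
Divide the run into blocks, each consisting of one of the steps (2)--(4) and the
scaling steps that follow it. By Lemma \ref{pot}(b), applied at the balanced state
that ends a block, the scaling steps of the block raise $\Gamma$ by at most
$2\alpha^2$ in total.

By Lemmas \ref{scal} and \ref{corr}, a corrector block has $O(1)$ iterations and
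lowers $\Gamma$ by at least $\delta\alpha/4-2\alpha^2\ge\delta\alpha/5$. By Lemmas
\ref{scal} and \ref{upd}, an update block with $V:=\|r^+-r\|_\tau^2$ has $O(1+V)$
iterations and changes $\Gamma$ by at most $O(W)-c_0V$.

Since $\Gamma\ge0$, any initial sequence of blocks containing at most $T$ update
steps has $O(\Gamma_0+TW)$ iterations and ends with $\Gamma=O(\Gamma_0+TW)$. In
particular, the correctors cannot continue indefinitely. To move $\ln\mu$ by
$\Lambda$ we need $T=O((1+\Lambda)/\theta)$ if $L\le m$, and $T=O(1+\Lambda)$ if
$L>m$. In both cases $TW=O((1+\Lambda)\sqrt{mL})$. Finally, one update changes
$\ln\mu$ by at most $\ln2$.
\end{proof}

This brings us to the main result, in which $A$ may have zero columns.

\begin{theorem}\label{main}
Let $\bar m:=\min\{m,n-m\}$. Given $(x^0,s^0)\in\mathcal N_\infty^-(1/2)$ and
$\epsilon\in(0,1)$, Algorithm \ref{A}, initialized as in Appendix \ref{init} and
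applied to \textup{(P)} if $m\le n/2$ and to \textup{(D)} otherwise, yields
$(x,s)\in\mathcal F_+$ with $x^\top s\le\epsilon\,(x^0)^\top s^0$ in
\[
O\left(\sqrt{\bar m\ln\frac{2n}{\bar m}}\ \ln\frac n\epsilon\right)
\]
iterations, including those of the initialization. Each iteration factors one
matrix of order $\bar m+1$.
\end{theorem}

\begin{proof}
Suppose $m\le n/2$. The bounded problem \eqref{ext} of Appendix \ref{init} has
$m+1$ rows and $n+1$ columns, so its parameter $L$ is at most $\ln(2n/m)$. Start
from the state given by Lemma \ref{start}, and apply Proposition \ref{count} with
$\varsigma=1$ and $\Lambda=\ln(132(m+1)/\epsilon)$. Within the stated number of
iterations we reach a centered state. By Lemma \ref{upd}, its duality gap is at
most $\epsilon(x^0)^\top s^0$. Appendix \ref{init} converts the reported pair into
a pair in $\mathcal F_+$ with no larger gap.

If $m>n/2$, compute once a matrix $B$ whose $n-m$ rows form a basis of the null
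space of $A$. Then (D) is equivalent to
$\min\{(x^0)^\top s:\ Bs=Bc,\ s\ge0\}$. The dual slacks of this problem are exactly
the solutions of $Ax=b$, so the first case applies with $x$ and $s$ exchanged.
\end{proof}

\begin{remark}
In \cite{KLT}, the starting point comes from the homogeneous self-dual embedding.
Its initial gap is $n+1$, so the logarithm there is also $\ln(n/\epsilon)$ when
written in full. That embedding does not preserve a small value of $\bar m$. For
integer data with no known starting point, one can instead apply Theorem
\ref{main} to the augmented problem of Monteiro and Adler \cite{MA}, which has
$m+1$ rows, $n+2$ columns and a known point on its central path.
\end{remark}

\section{Conclusion}\label{concl}

Measuring entropy relative to leverage scores replaces the factor $\sqrt n$ in the
bound of \cite{KLT} by $\sqrt{\bar m\ln(2n/\bar m)}$, with one factorization per
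iteration. The gain over the Lewis weight barrier comes from amortizing the errors
in the small weights. Our constants were chosen to keep the proofs short, and we
have not tested the algorithm numerically.

Two questions remain open. Can the factor $\sqrt{\ln(2n/\bar m)}$ be removed with
iterations of the same kind? Does the bound survive when exact leverage scores are
replaced by randomized estimates?

\appendix

\section{Initialization}\label{init}

We adapt the standard device of following an auxiliary path backwards \cite{NN}.
Let $(x^0,s^0)\in\mathcal N_\infty^-(1/2)$ and $\mu_0:=(x^0)^\top s^0/n$. Consider
\begin{equation}\label{ext}
\min\bigl\{c^\top x:\ Ax=b,\ \ (s^0)^\top x+x_{n+1}=2n\mu_0,\ \ (x,x_{n+1})\ge0\bigr\}.
\end{equation}
Its matrix has full row rank and no zero column. The point
$\hat x^0:=(x^0,n\mu_0)$ is feasible, and $\hat s:=(2s^0,1)$ is a dual slack. They
satisfy
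\begin{equation}\label{hat}
\hat x^0\hat s\ge\mu_0\one,\qquad\qquad
\hat x^\top\hat s\le4n\mu_0\quad\text{for every feasible }\hat x .
\end{equation}
A positive dual slack of \eqref{ext} has the form $(\tilde s,\eta)$ with
$\tilde s=c-A^\top y+\eta s^0$. Then $\tilde s/(1+\eta)$ is a positive dual slack
of (P). So every strictly feasible pair for \eqref{ext} gives a pair in
$\mathcal F_+$ whose duality gap is no larger.

\begin{lemma}\label{start}
Let $S:=\sqrt{m\ln(2n/m)}\,\ln n$. In $O(S)$ iterations one can compute a balanced
state for \eqref{ext} with $\mu\le n\mu_0$, whose potential is $O(S)$ for some
positive dual slack of \eqref{ext}.
\end{lemma}

\begin{proof}
Here $\pi,\nu,L,\lambda$ refer to the matrix of \eqref{ext}. Start from
$x=\hat x^0$, $d=x^2$ and $q=\tau(d)$. Since $\pi\le\tau_j\le2$, we have
$\|r\|_\infty=O(L)$. Perform scaling steps, resetting $q$ to $\tau$ each time. By
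Lemma \ref{scal}, after $O(\ln n)$ steps $\|r\|_\infty\le\alpha/\sqrt\nu$, and the
state is balanced.

Take $\mu=1$, the artificial cost $c^a:=\tau e^r/\hat x^0$, and $\bar s=c^a$. Then
$\bar t=\sqrt{\tau/d}$. Lemma \ref{xi}(a), \eqref{Gam2} and $\Psi(p,p)=0$ give
\[
\Gamma=\sum_j\tau_j(e^{r_j}-1-r_j)\le1 .
\]
Run Algorithm \ref{A} with cost $c^a$ and $\varsigma=-1$. By Proposition
\ref{count}, after $O(S)$ iterations we have a balanced state with $n\le\mu\le2n$
and $\Gamma=O(S)$.

Now switch to the true cost, and replace $\mu$ and $\bar s$ by
\[
\mu':=\frac{\mu\mu_0}3\le n\mu_0,\qquad
\bar s':=\hat s+\frac{\mu'}\mu(\bar s-c^a).
\]
The residual does not change. The vector $\bar s'$ is a dual slack of \eqref{ext},
because $\bar s-c^a$ lies in the row space of its matrix. By \eqref{hat},
$0<c^a\le3/\hat x^0\le3\hat s/\mu_0$, and hence
\[
0<\frac{\bar s}\mu\le\frac{\bar s'}{\mu'}\le\frac{\bar s}\mu+\frac{\hat s}{\mu'} .
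\]
Since $\Xi$ is nondecreasing, $\Gamma$ increases by at most $4n\mu_0/\mu'\le12$.
\end{proof}

\section{Proofs of the lemmas of Section \ref{analysis}}\label{proofs}

\noindent\textbf{Proof of Lemma \ref{corr}.}
We first record some properties of \eqref{proj}. Clearly $Ax^+=Ax$. By \eqref{est},
\begin{equation}\label{orth}
\sum_j\tau_j(u_j-1)z_j=0 .
\end{equation}
Let $N:=\|M^{-1/2}A(x'-x)\|_2$. Then $\sum_jz_j^2x_j^2/d_j=N^2$, and the
Cauchy--Schwarz inequality gives $|z_j|\le N\sqrt{\sigma_jd_j}/x_j$. At a balanced
state, $x^2/d=\tau e^{2(r+g(\tau,q))}$ lies between $\tau/2$ and $2\tau$, by
\eqref{gb}. Hence
\begin{equation}\label{zb}
\|z\|_\tau\le2N,\qquad\|z\|_\infty\le2N .
\end{equation}
Put $H(x,d,p):=s^\top x/\mu+G(x,d,p)$, with $s$ held fixed. Since $\bar s-s$ lies
in the row space of $A$,
\[
\Gamma^+-\Gamma=H(x^+,d^+,\tau^+)-H(x,d,\tau).
\]

\smallskip
\noindent\textbf{Case 1 (entropy corrector).}
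Let $\xi:=-\alpha[\ln u]_\delta/\sqrt\Theta$. Then $\|\xi\|_\infty\le\alpha$, and
$\|\xi\|_\tau\le\sqrt2\,\alpha$ by \eqref{Th}. Thus
$N\le\|x\xi/\sqrt d\|_2\le2\alpha$. By \eqref{zb}, $\xi-z$ is at most $6\alpha$ in
both $\|\cdot\|_\infty$ and $\|\cdot\|_\tau$. So $x^+=x(1+\xi-z)>0$, and the bounds
on $r^+=r+\ln(1+\xi-z)$ follow. Using \eqref{orth} and $\ln(1+a)\ge a-a^2$ for
$|a|\le1/2$,
\begin{align*}
\Gamma^+-\Gamma&=\sum_j\tau_j\bigl(u_j(\xi_j-z_j)-\ln(1+\xi_j-z_j)\bigr)\\
&\le\sum_j\tau_j(u_j-1)\xi_j+36\alpha^2=-\alpha\sqrt\Theta+36\alpha^2\le-\delta\alpha/4 .
\end{align*}

\smallskip
\noindent\textbf{Case 2 (additive corrector).}
Both terms of $\phi_j(k_j')$ are at most $w_j/2$, and one of them equals $w_j/2$.
Since $w_j\le\chi_j$, it follows that $k_j'\le k_j$ and
\[
\phi:=\sum_j\phi_j(k_j')\in[\alpha/2,\alpha].
\]
Write $p_j':=p_j(k_j')$, so that $p'\ge\tau$ and $\sum_j(p'_j-\tau_j)\le\phi$. We
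bound the change in $H$ along the three moves
\[
(x,d,\tau)\ \to\ (x',d^+,p')\ \to\ (x^+,d^+,p')\ \to\ (x^+,d^+,\tau^+).
\]

\emph{First move.} A dot denotes the derivative in $k$. We have
\[
\ln x_j(k)=r_j+g_j(k)+\frac12\ln\bigl(d_j(1+k)p_j(k)\bigr),\qquad
\frac{p_j(k)}{1+k}=\sigma_j+\frac\pi{1+k}.
\]
Together with \eqref{gb}, these give, almost everywhere,
\begin{equation}\label{speed}
\dot\phi_j(k)\le p_j(k)\frac{\dot x_j(k)}{x_j(k)}\le\frac98\dot\phi_j(k).
\end{equation}
The matrix $M^{-1/2}(M^+-M)M^{-1/2}$ is positive semidefinite with trace
$\sum_j\sigma_jk_j'\le\phi$. Therefore $M\preceq M^+\preceq(1+\phi)M$, and
\begin{equation}\label{df}
f(d^+)-f(d)\ge\sum_j\int_0^{k_j'}\frac{p_j(k)}{1+k}\,dk-\frac{\phi^2}2 .
\end{equation}
The function $H+f/2$ is separable. Along the curve
$(x_j(k),\,d_j(1+k),\,p_j(k))$, its $j$th term has derivative
\[
\Bigl(\frac{s_jx_j(k)}\mu-p_j(k)\Bigr)\frac{\dot x_j(k)}{x_j(k)}-r_j\sigma_j
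+\frac{p_j(k)}{2(1+k)} .
\]
For $k<k_j$, \eqref{kj} gives $s_jx_j(k)/\mu\le e^{\alpha-\delta}p_j(k)$. By
\eqref{speed}, the first two terms then add up to at most
$-(1-e^{\alpha-\delta}-\alpha)\dot\phi_j\le-\frac34\delta\dot\phi_j$. The integral
of the last term cancels against \eqref{df}. Hence
\begin{equation}\label{m1}
H(x',d^+,p')-H(x,d,\tau)\le-\tfrac34\delta\phi+\tfrac14\phi^2 .
\end{equation}

\emph{Second move.} We have $\|M^{-1/2}a_j\|_2=\sqrt{\sigma_j/d_j}\le t_j(k)$. For
$k\le k_j'$, \eqref{gb} and \eqref{speed} give
$t_j(k)\dot x_j(k)\le\frac98e^{1/4}\dot\phi_j(k)\le2\dot\phi_j(k)$. Integrating and
using the triangle inequality, we get $N\le2\phi$. So, by \eqref{zb},
\[
\|z\|_\infty\le4\phi,\qquad
\|z\|_{p'}^2\le\|z\|_\tau^2+\phi\|z\|_\infty^2\le32\phi^2 .
\]
Since $x'\ge x$, we have $x^+=x'(1-zx/x')>0$. By \eqref{speed},
\[
0\le\tau_j(1-x_j/x_j')\le\tau_j\ln(x_j'/x_j)\le\tfrac98\phi_j(k_j').
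\]
Also $0\le(p'_j-\tau_j)x_j/x_j'\le\phi_j(k_j')$. Subtracting gives
$|p'_jx_j/x_j'-\tau_j|\le2\phi_j(k_j')$. Using \eqref{orth},
\begin{equation}\label{m2}
\begin{aligned}
H(x^+,d^+,p')-H(x',d^+,p')
&=-\sum_j\tau_jz_j-\sum_jp'_j\ln\Bigl(1-\frac{z_jx_j}{x_j'}\Bigr)\\
&\le\sum_j\Bigl(\frac{p'_jx_j}{x_j'}-\tau_j\Bigr)z_j+\|z\|_{p'}^2\le40\phi^2 .
\end{aligned}
\end{equation}

\emph{Third move.} From $M\preceq M^+\preceq(1+\phi)M$ we get
$\tau^+\le p'\le(1+\phi)\tau^+$. The entries of both $\tau^+$ and $\tau$ sum to
$\nu$, so $\sum_j(p'_j-\tau_j^+)\le\phi$. By construction,
$r=\ln x'-\frac12\ln(d^+p')-g(p',q)$. Hence, by \eqref{gb},
\[
|r^+-r|\le2|z|+\ln(p'/\tau^+)\le9\phi\one ,
\]
and $\|r^+\|_\infty\le10\alpha$. Moreover,
$\|\ln(p'/\tau^+)\|_{\tau^+}^2\le\phi\sum_j(p'_j-\tau_j^+)\le\phi^2$, so
\[
\|r^+\|_{\tau^+}\le\|r\|_{p'}+2\|z\|_{p'}+\phi\le15\alpha .
\]
By the convexity of $G$ in $p$,
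\begin{equation}\label{m3}
H(x^+,d^+,\tau^+)-H(x^+,d^+,p')\le\sum_jr_j^+(p'_j-\tau_j^+)\le10\alpha\phi .
\end{equation}
Adding \eqref{m1}, \eqref{m2} and \eqref{m3} gives
$\Gamma^+-\Gamma\le-(\frac34\delta-51\alpha)\phi\le-\delta\phi/2\le-\delta\alpha/4$.
\qed

\medskip
For the update step we need an inequality in one coordinate.

\begin{lemma}\label{scalar}
There are absolute constants $c_0,C_0>0$ with the following property. Let $p,q>0$
and $|\zeta|\le\kappa/2$ be scalars. Put $v:=\ln(p/q)$,
$\omega:=\lambda v+\kappa[v]_1+\zeta$ and $q^+:=qe^\omega$. Then
\[
\lambda\bigl(\Psi(p,q)+q^+-q-p\zeta\bigr)+P(p,q^+)-P(p,q)
\le C_0\,p\zeta^2-c_0\,p\bigl([v-\omega]_1-[v]_1\bigr)^2 .
\]
\end{lemma}

\begin{proof}
The number $\omega$ is a convex combination of $v/2$, $[v]_1$, $2\zeta$ and $0$,
with the first three coefficients equal to $2\lambda$, $\kappa$ and $1/2$. By the
convexity of the exponential,
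\[
q^+-q\le2\lambda(\sqrt{pq}-q)+\kappa q\bigl(e^{[v]_1}-1\bigr)+q(\zeta+2\zeta^2).
\]
With \eqref{psi}, this gives
\begin{equation}\label{first}
\begin{aligned}
\lambda\bigl(\Psi(p,q)+q^+-q-p\zeta\bigr)
&\le-\lambda^2(\sqrt p-\sqrt q)^2+\lambda(q-p)\zeta+2\lambda q\zeta^2\\
&\le\tfrac14(\sqrt p+\sqrt q)^2\zeta^2+2\lambda q\zeta^2\le(p+q)\zeta^2 .
\end{aligned}
\end{equation}
Next, $\partial P/\partial q=-\kappa(e^{[v]_1}-1)$. Thus $P(p,q)=pQ(v)$ and
$P(p,q^+)=pQ(v-\omega)$, where $Q(0)=0$ and $Q'(v)=\kappa e^{-v}(e^{[v]_1}-1)$.

\smallskip
\noindent\textbf{Case 1 ($v>2$).} Here $1<v-\omega<v$. So the truncated value does
not change and $P$ does not increase. Since $q\le p$, \eqref{first} suffices.

\smallskip
\noindent\textbf{Case 2 ($v<-2$).} Here $\omega\le-\kappa/2$ and $v<v-\omega<-1$.
The truncated value does not change, and
\[
P(p,q^+)-P(p,q)=-\kappa(1-e^{-1})(1-e^{\omega})q\le-\kappa^2q/4\le-q\zeta^2 .
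\]
Adding \eqref{first} gives the claim.

\smallskip
\noindent\textbf{Case 3 ($|v|\le2$).} Here $q\le e^2p$. The number
$v_0:=(1-\lambda)v-\kappa[v]_1$ lies between $0$ and $(1-\kappa/2)v$, and
$v-\omega=v_0-\zeta$. For $0<|a|\le3$, the ratio $Q'(a)/a$ lies between two
positive absolute constants. So, for some absolute constants $c_1,C_1>0$,
\[
Q(v_0)-Q(v)\le-c_1v^2,\qquad Q(v_0-\zeta)-Q(v_0)\le C_1(|v|+|\zeta|)|\zeta| .
\]
Therefore $Q(v-\omega)-Q(v)\le-c_1v^2/2+O(\zeta^2)$. The claim follows from
\eqref{first} and $([v-\omega]_1-[v]_1)^2\le\omega^2\le2v^2+2\zeta^2$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{upd}.}
Let $p,t,\zeta$ be as in the update step. At a centered state,
$\sum_j\phi_j(k_j)<1$. By \eqref{kj} and Lemma \ref{xi}(a), we have $s>0$ and
\begin{equation}\label{cen}
\sum_j|p_j-\tau_j|<1,\qquad\Xi(t)\ge-\tfrac12f(d)-1,\qquad
\|\zeta\|_\infty\le2\delta=\kappa/2 .
\end{equation}
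Let $J:=\{j:|\ln u_j|>\delta/2\}$. For $j\in J$ we have $|u_j-1|\ge\delta/4$. So
$\Theta<1$ implies
\begin{equation}\label{J}
\sum_{j\in J}\tau_j|u_j-1|\le\frac2\delta,\qquad
\sum_{j\in J}\tau_j\le\sum_{j\in J}p_j\le\frac8{\delta^2}+1 .
\end{equation}
In particular, $x^\top s/\mu=\sum_j\tau_ju_j\le2\nu+2/\delta\le132m$. The update
changes $r$ only through the truncated term of $g$. Hence
$\|r^+-r\|_\infty\le2\kappa$ and $\|r^+\|_\infty\le1$. Let $\Gamma'$ be the
potential after $q$ and $\bar s$ have been updated, but before $\mu$ is.

\smallskip
\noindent\textbf{Case 1 ($L>m$).} The new $\bar t$ is
$(s/\mu)(\tau/\pi)^\lambda\ge s/\mu\ge t/2$, by \eqref{kj} and \eqref{gb}. Now
\eqref{Gam2}, \eqref{cen}, Lemma \ref{xi}(b) and $\Psi(\tau_j,\tau_j)=0$ give
$\Gamma'=O(m)$. By \eqref{Gmu}, also $\Gamma^+=O(m)$. The claim follows because
$\Gamma\ge0$ and $\|r^+-r\|_\tau^2\le\nu$.

\smallskip
\noindent\textbf{Case 2 ($L\le m$).} We have
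$\bar s^+\ge\bar s^{1-\lambda}s^\lambda$ and $e^{g(p,q)+\zeta}\ge\mu t/s$. So the new
$\bar t$ is at least $\bar t^{\,1-\lambda}t^\lambda$. By Lemma \ref{xi}(b) and
\eqref{cen}, the new value of $\Xi$ is at least
\[
(1-\lambda)\,\Xi(\bar t)-\lambda\bigl(\tfrac12f(d)+1\bigr).
\]
We compute $\Gamma'-\Gamma$ from \eqref{Gam}, and eliminate
$x^\top\bar s/\mu-\Xi(\bar t)-f(d)/2$ by \eqref{Gam2}. This gives
\begin{equation}\label{key}
\begin{aligned}
\Gamma'\le{}&(1-\lambda)\Gamma+\lambda+\lambda\sum_j\tau_j(u_j-1-r_j)\\
&+\sum_j\Bigl(\lambda\bigl(\Psi(\tau_j,q_j)+q_j^+-q_j\bigr)
+P(\tau_j,q_j^+)-P(\tau_j,q_j)\Bigr).
\end{aligned}
\end{equation}
We have $|\partial P/\partial p|\le\kappa$ and
$|\partial\Psi/\partial p|=p\,\partial g/\partial p\le1/8$. By \eqref{cen},
replacing $\tau_j$ by $p_j$ in the second line of \eqref{key} changes it by $O(1)$.

The definitions of $r$ and $u$ give $\ln(\mu t_j(0)/s_j)-g_j(0)=r_j-\ln u_j$. For
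$j\notin J$ this number has absolute value less than $\delta$. By \eqref{kj}, we
then have $k_j=0$, $p_j=\tau_j$ and $\zeta_j=r_j-\ln u_j$. Also
$\sum_{j\notin J}\tau_j\ln^2u_j\le2$ by \eqref{Th}. Treating the indices in $J$ by
\eqref{J}, we obtain $\sum_jp_j\zeta_j^2=O(1)$ and
\[
\sum_j\bigl(\tau_j(u_j-1-r_j)+p_j\zeta_j\bigr)
=\sum_{j\notin J}\tau_j(u_j-1-\ln u_j)+O(1)=O(1).
\]
So, at a cost of $O(1)$, the sum in the first line of \eqref{key} can be replaced by
$-\sum_jp_j\zeta_j$.

The update of $q$ can be written as $q^+=qe^{\omega}$, with
$\omega=\lambda\ln(p/q)+\kappa[\ln(p/q)]_1+\zeta$. Thus Lemma \ref{scalar} applies
in every coordinate, and
\[
\Gamma'\le(1-\lambda)\Gamma+O(1)
-c_0\sum_jp_j\Bigl(\bigl[\ln(p_j/q_j^+)\bigr]_1-\bigl[\ln(p_j/q_j)\bigr]_1\Bigr)^2 .
\]
For $j\notin J$, the $j$th term of this sum equals
$\tau_j(r_j^+-r_j)^2/\kappa^2$. By \eqref{J}, the indices in $J$ contribute $O(1)$
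to $\|r^+-r\|_\tau^2$. Hence
\[
\Gamma'\le(1-\lambda)\Gamma+O(1)-c_0\|r^+-r\|_\tau^2 .
\]
Lemma \ref{pot}(c) and $(1+\lambda/2)(1-\lambda)\le1$ complete the proof. \qed

\end{document}
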